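# The Phase of a Best-Response Population on the Shapley Polygon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a growing population that plays rock-scissors-paper with a loss $\alpha$ larger than the gain $\beta$. Each newcomer plays a best response, except that the $n$-th is a mutant with probability about $c(\log n)^a/n$, where $a,c>0$. We show that the population follows the periodic orbit on the Shapley polygon with a random limit phase, and we determine when this phase has a density. It has one whenever $\alpha/\beta$ is rational. For an irrational ratio with continued fraction denominators $q_i$, it has one if $\sum_i q_{i+1}^{2/a-2}/q_i^2$ converges, and its law is singular continuous otherwise. The critical value of $a$ is therefore $1-1/\mu$, where $\mu$ is the irrationality exponent of the payoff ratio.

## 1 Introduction

In this paper we ask where on its limit cycle a stochastic approximation of a discontinuous dynamic is to be found. The process is the evolutionary model in Section 7 of Gorodeisky (2008). Individuals join a population one at a time, and all but rare mutants choose a best response in the rock-scissors-paper game. The strategy frequencies $X_n$ approximate the best-response dynamics

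$$\frac{dx}{dt}=BR(x)-x. \tag{1.1}$$

When losses exceed gains, (1.1) has an attracting periodic solution $\mathbf x$, whose orbit is the Shapley polygon (Gaunersdorfer & Hofbauer (1995)). Gorodeisky shows that the stochastic process spends almost all of its time near this polygon.

For the mutation rates considered here, $X_n$ approaches $\mathbf x(\log n-\Theta)$ for a random phase $\Theta$. Thus $\Theta$ determines which strategy prevails at each large population size. Does it have a density?

The general theory of discontinuous stochastic approximation (Benaïm et al. (2005)) describes limit sets and does not address this question. The same holds for the recent cycling result of Chen (2026). For smooth vector fields, convergence to periodic orbits and shadowing by a single solution are known (Benaïm & Hirsch (1995), Benaïm (1999)), so the existence of $\Theta$ is to be expected. For large linear urns, the corresponding limit variables have densities (Chauvin et al. (2015), Leckey (2016)). Deterministic discretizations of (1.1) with constant step are studied in Bednarik & Hofbauer (2017) and Gaivão & Peixe (2019). We know of no earlier result on the law of the phase for a discontinuous dynamic.

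Here we give a necessary and sufficient condition for a density, valid for every payoff ratio $\lambda=\alpha/\beta>1$ and every mutation rate $c(\log n)^a/n$ with $a>0$. The condition is arithmetic. For example, with $a=1/3$ the phase has a density if $\lambda=1.4142$, and it is singular if $\lambda=\sqrt2$.

The cause is the discontinuity. The process overshoots each switching line by a fraction of one individual, and this rounds an integer $y$ to $\lceil\lambda y\rceil$. The number of mutants per cycle goes to infinity, but they need not smooth out the roundings fast enough.

Without noise, the iteration of $y\mapsto\lceil\lambda y\rceil$ appears in the Josephus problem (Odlyzko & Wilf (1991)). Without rounding, the limit would be a sum of independent terms, as in a Bernoulli convolution, where arithmetic also matters (Erdős (1939), Solomyak (1995), Cheng et al. (2026)). Our limit has no such product structure. We study it through a square function, an approach to singularity that goes back to Carleson (1967) and is developed in González & Nicolau (2004).

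In Section 2 we describe the model and state the result. In Section 3 we reduce the population to a chain on the integers, and in Section 4 we approximate the law of its limit at small scales. Absolute continuity is proved in Section 5 and singularity in Section 6. Finally, in Section 7 we complete the proof and derive the critical exponent.

## 2 The Model

### 2.1 The Deterministic Process

The payoff matrix is

$$G=\begin{pmatrix}0&-\alpha&\beta\\ \beta&0&-\alpha\\ -\alpha&\beta&0\end{pmatrix},\qquad 0<\beta<\alpha .$$

We assume w.l.o.g. that $\beta=1$ and $\alpha=\lambda$. Strategies are indexed modulo 3, and $\mathbf e_k$ are the unit vectors. The vertices $P_1,P_2,P_3$ of the Shapley polygon are $(1,\lambda,\lambda^2)$, $(\lambda^2,1,\lambda)$ and $(\lambda,\lambda^2,1)$, each divided by $1+\lambda+\lambda^2$. The periodic solution of (1.1) is

$$\mathbf x(k\log\lambda+t)=e^{-t}P_k+(1-e^{-t})\mathbf e_k,\qquad k\in\mathbb Z,\quad 0\le t\le\log\lambda .$$

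### 2.2 The Stochastic Process

We index time by the population size $n$, starting from an arbitrary nonempty population. Let $S_n\in\mathbb Z_+^3$ be the vector of strategy counts, and let $X_n=S_n/n$.

At time $n$, a strategy $I_n$ is drawn uniformly from the pure best responses to $X_n$, and one individual arrives. With probability $p_n$, independently of the past, the arrival is a mutant and chooses a strategy uniformly at random. Otherwise it plays $I_n$.

**Assumption M.** There are $a>0$ and $c>0$ such that

$$p_n=\frac{c(\log n)^a}{n}\left(1+O\Big(\frac1{\log n}\Big)\right).$$

### 2.3 The Result

For irrational $\lambda$, let $1=q_0\le q_1<q_2<\cdots$ be the denominators of the convergents of $1/\lambda$.

**Theorem 1.** *Let $\lambda>1$ and let Assumption M hold. Then there is a random variable $\Theta$ in $\mathbb R/(3\log\lambda)\mathbb Z$ such that, with probability one,*

$$\|X_n-\mathbf x(\log n-\Theta)\|=O(n^{-3/4}).$$

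*The law of $\Theta$ gives no mass to sets of Hausdorff dimension less than one. Moreover:*

1. *If $\lambda$ is rational, this law is absolutely continuous.*
2. *If $\lambda$ is irrational, it is absolutely continuous when*

$$\sum_i\frac{q_{i+1}^{2/a-2}}{q_i^2}<\infty, \tag{2.1}$$

*and it is singular with respect to Lebesgue measure otherwise.*

We write $A\lesssim B$ for $A\le CB$, where $C$ depends only on $\lambda$ and $\{p_n\}$ unless stated otherwise, and $A\asymp B$ for $A\lesssim B\lesssim A$. For $F$ on $\mathbb Z$, let $\nabla F(y)=F(y)-F(y-1)$.

## 3 Reduction to a Chain on the Integers

### 3.1 The Rounded Chain

Let $g_\sigma$ be the law of the difference of two independent Poisson variables with mean $\sigma^2/2$. For $y\in\mathbb Z$, let $R(y)$ equal $\lceil\lambda y\rceil$ or $\lfloor\lambda y\rfloor+1$, each with probability $1/2$. The two values differ only if $\lambda y$ is an integer. The *rounded chain* is

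$$Y_{k+1}=R(Y_k+\xi_k),\qquad \xi_k\sim g_{\sigma_k},\qquad \sigma_k^2=\tfrac23c(\log\lambda)^{1+a}k^a, \tag{3.1}$$

with independent $\xi_k$ and independent coin tosses. The limit $W=\lim\lambda^{-k}Y_k$ exists almost surely. For a starting index $k_0$, define

$$\nu_{k_0}=\lambda^{-k_0}\sum_{y\in\mathbb Z}\Pr[W\in\cdot\mid Y_{k_0}=y].$$

**Lemma 3.1.** *For $\sigma\ge1$ and $j\ge0$ we have $\sum_y|\nabla^jg_\sigma(y)|e^{|y|/\sigma}\le C_j\sigma^{-j}$. Moreover, $\|\sqrt{g_\sigma}-\sqrt{g_{\sigma'}}\|_2\le|\log(\sigma/\sigma')|$.*

*Proof.* Write $\xi=A-B$, with $A,B$ Poisson of mean $m=v/2$, where $v=\sigma^2$. The case $j=0$ follows from $Ee^{t\xi}=\exp(v(\cosh t-1))$. Since $\nabla g_\sigma(y)=E[1-A/m;\ \xi=y]$, the Cauchy–Schwarz inequality gives the case $j=1$. For larger $j$, write $g_\sigma$ as the $j$-fold convolution of $g_{\sigma/\sqrt j}$ and take one difference in each factor.

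Next,

$$2\,\partial_vg_\sigma(y)=\nabla^2g_\sigma(y+1)=-E[(A/m-1)(B/m-1);\ \xi=y].$$

Therefore $\sum_y(\partial_vg_\sigma)^2/g_\sigma\le v^{-2}$, that is, $\|\partial_v\sqrt{g_\sigma}\|_2\le1/(2v)$. Integrate in $v$. ∎

### 3.2 From One Discontinuity to the Next

Let $u=GS_n$, and let $y_i$ be the count of strategy $i-1$ minus the count of strategy $i+1$. An arrival of type $i$ changes $(u_{i-1},u_i,u_{i+1})$ by $(-\lambda,0,1)$, and

$$u_1+u_2+u_3=-(\lambda-1)n,\qquad u_{i+1}-u_i=y_{i+1}-\lambda y_i. \tag{3.2}$$

Call $n$ a *regular turn* if, for $i=I_n$, we have $0\le u_i-u_{i-1}\le1$ and $|u_i|\le n^{1/4}$.

**Lemma 3.2.** *With probability one there are infinitely many regular turns.*

*Proof.* By Kronecker's lemma, the number $m_n$ of mutants up to time $n$ is almost surely $o((\log n)^{a+2})$.

After a non-mutant arrival of type $i$ we have $I_{n+1}\in\{i,i+1\}$. In the first case $\max_ju_j$ is unchanged. In the second case, which we call an *ordinary switch*, it increases by $u_{i+1}-u_i\in[0,1]$. Hence $\max_ju_j\ge-O(1+m_n)$.

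By (3.2), just after an ordinary switch to $j$ at a large time $n$ we have $u_j-u_{j+1}\ge(\lambda-1)n/2$. Unless a mutant intervenes, the next ordinary switch takes at least that many arrivals. So there are $O(m_n+\log n)$ ordinary switches up to time $n$, and $|\max_ju_j|=o(n^{1/4})$. Thus every late ordinary switch produces a regular turn.

Let $\Delta_n=u_{I_n}-u_{I_n+1}\ge0$. If $I_{n+1}\ne I_n$, then $\min\{\Delta_n,\Delta_{n+1}\}\lesssim1$. If $\Delta_n\to\infty$, then $I_n$ is eventually constant, and every non-mutant arrival lowers $\Delta_n$ by one, which is absurd. Hence $\Delta_n\le\sqrt n$ infinitely often. At such a time, with conditional probability $1-o(1)$, the next $\lceil\sqrt n\rceil+1$ arrivals are not mutants and an ordinary switch occurs. Lévy's zero-one law completes the proof. ∎

Let $\tau$ be a regular turn with $I_\tau=i$, and let $\tau'$ be the first later time with $I_{\tau'}=i+1$. Call the leg $[\tau,\tau')$ *good* if $I_n=i$ throughout it, it contains at most $\tau^{1/5}$ mutants, $|\tau'-\lambda\tau|\le4\tau^{1/4}$, and $\tau'$ is a regular turn.

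**Lemma 3.3.** *Given the history up to a regular turn $\tau$, the next leg is good with probability $1-O(\tau^{-1/6})$. The law of $y_{i+1}(\tau')$ is within $O(\tau^{-1/6})$, in total variation, of the law of $R(y_i(\tau)+\xi)$, where $\xi\sim g_\sigma$ and $\sigma^2=\frac23\sum_{\tau\le n<\lambda\tau}p_n$.*

*Proof.* We may assume that $\tau$ is large. With probability $1-O(\tau^{-1/6})$, there are at most $\tau^{1/5}$ mutants in $[\tau,2\lambda\tau]$, and none of them arrives within $\sqrt\tau$ of $\tau$ or of $\lambda\tau$. Assume this event.

The difference $u_i-u_{i-1}$ grows by $\lambda$ at each arrival of type $i$, and is of order $\sqrt\tau$ at least before any mutant arrives. So $i-1$ is not a best response again during the leg. By (3.2),

$$u_{i+1}-u_i=n-\lambda\tau-3u_i(\tau)+O(\tau^{1/5})$$

during the leg, and hence $|\tau'-\lambda\tau|\le4\tau^{1/4}$.

The leg therefore ends in a period without mutants. In this period $y_i$ is constant and $y_{i+1}$ increases by unit steps. By (3.2) and the uniform choice among best responses, $y_{i+1}(\tau')=R(y_i(\tau)+\xi')$. Here $\xi'$ is the number of mutants of type $i-1$ in $[\tau,\lambda\tau)$ minus the number of type $i+1$. Poisson approximation replaces $\xi'$ by $\xi$ with an error $O(\sum_{n\ge\tau}p_n^2)$.

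Finally, $|u_{i+1}(\tau')|\le\tau^{1/4}+O(\tau^{1/5})\le(\tau')^{1/4}$, so $\tau'$ is a regular turn. ∎

### 3.3 Comparison of the Two Processes

Let $\kappa=\lambda(\lambda-1)/(1+\lambda+\lambda^2)$.

**Proposition 3.4.** *The phase $\Theta$ of Theorem 1 exists. For every $k_*$, its law is absolutely continuous with respect to the image of $\sum_{k_0\ge k_*}\nu_{k_0}$, restricted to $(0,\infty)$, under $w\mapsto\log(w/\kappa)\bmod3\log\lambda$.*

*Proof.* By Lemma 3.3, all the legs after a regular turn $\tau$ are good with probability $1-O(\tau^{-1/6})$. By Lemma 3.2, there are almost surely arbitrarily late regular turns with this property. There are countably many finite histories. It therefore suffices to condition on one that ends in a late regular turn $\tau$, and to work on the event that all later legs are good.

Denote the successive turns by $\tau_k$, $k\ge k_0$, where $\tau_{k_0}=\tau$, $k_0\equiv I_\tau\pmod3$ and $|k_0-\log_\lambda\tau|\le3$. Then $\tau_k=T\lambda^k+O(\lambda^{k/4})$ for some $T>0$. Since $G$ is invertible and $GP_k=-(\lambda-1)\mathbf e_{k+1}$, we get

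$$S_n=\tau_kP_k+(n-\tau_k)\mathbf e_k+O(n^{1/4}),\qquad \tau_k\le n\le\tau_{k+1}.$$

This proves the first claim, with $\Theta=\log T$. It also gives $\lambda^{-k}y_k(\tau_k)\to\kappa T$.

For the second claim we use the argument of Kakutani (1948), in the conditional form of Kabanov et al. (1977). Put $Y_k=y_k(\tau_k)$ as long as the preceding legs are good. From the first bad leg on, generate $Y_{k+1}$ by (3.1), using extra randomness.

Let $\pi_k$ be the conditional law of $Y_{k+1}$ given the past, and let $\pi_k'$ be the law prescribed by (3.1). Then $\pi_k\ll\pi'_k$, because $g_{\sigma_k}$ has full support. The variance in Lemma 3.3 is $\sigma_k^2(1+O(1/k))$, so Lemmata 3.1 and 3.3 give

$$d_k:=\big\|\sqrt{\pi_k}-\sqrt{\pi_k'}\big\|_2^2\lesssim\lambda^{-k/6}+k^{-2}.$$

The variable $\zeta_k=\sqrt{\pi_k'/\pi_k}\,(Y_{k+1})-1>-1$ has conditional mean $-d_k/2$ and conditional second moment at most $d_k$. Hence $\sum\zeta_k$ and $\sum\zeta_k^2$ converge, and $\Lambda=\prod(1+\zeta_k)^2>0$ almost surely.

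By Fatou's lemma, $E[\Lambda;\ Y\in A]$ is at most the probability of $A$ under (3.1). This holds for cylinder sets $A$, and hence for all measurable sets. So the law of $Y$ is absolutely continuous with respect to that of the rounded chain with the same starting point. ∎

## 4 The Limit Law at Small Scales

Fix a large $k_0$ and write $\nu=\nu_{k_0}$.

### 4.1 Notations

Let $((x))=x-(\lfloor x\rfloor+\lceil x\rceil)/2$ be the sawtooth function, and let $b(y)=((y/\lambda))$. Counting the integers $x$ with $\lambda x\in(z-1,z]$, and those with $\lambda x\in[z-1,z)$, gives

$$\lambda\sum_x\Pr[R(x)=z]=1-\lambda\nabla b(z). \tag{4.1}$$

For irrational $\lambda$ we use the following classical facts (see Bugeaud (2004) and Herman (1979)).

- We have $q_{i+2}\ge2q_i$.
- The difference $\delta_i$ between $q_i/\lambda$ and the numerator of the $i$-th convergent satisfies $1/(2q_{i+1})<|\delta_i|<1/q_{i+1}$.
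- For $0<|j|<q_{i+1}$, the distance from $j/\lambda$ to $\mathbb Z$ is at least $|\delta_i|$.
- (Denjoy–Koksma) If $F$ has variation $V$ on $\mathbb R/\mathbb Z$, then its average over any $q_i$ consecutive multiples of $1/\lambda$ is within $V/q_i$ of $\int F$.

For irrational $\lambda$, define

$$Q_i=\sum_{l<i}\frac{q_{l+1}^2}{q_l},\qquad D(\sigma)=\sum_{i\ge0}\frac1{q_i}\min\Big\{1,\frac{q_{i+1}^2}{\sigma^2}\Big\}.$$

For rational $\lambda$, fix an integer $M\ge1/a$ and let $D(\sigma)=\sigma^{-M}$. In both cases put

$$\varepsilon_k=D(\sigma_k)/\sigma_k,\qquad \ell_k=\sigma_k\lambda^{-k}.$$

Then $k^{-C}\lesssim\varepsilon_k\lesssim1/\sigma_k$. Also, $\varepsilon_K/\varepsilon_k\to1$ and $\sigma_K/\sigma_k\to1$ as $K/k\to1$.

We also use the following notations.

- Give $Y_{k_0}$ the mass $\lambda^{-k_0}$ at each integer, and let $Z_k=Y_k+\xi_k$. Let $h_k(z)$ be $\lambda^k$ times the mass of $\{Z_k=z\}$, so that $h_{k_0}=1$.
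- Extend $h_k$ to $\mathbb R$ by interpolating $\log h_k$ linearly, and let $f_k(w)=h_k(\lambda^kw)$.
- Let $N_kf(w)=Ef(w-\lambda^{-k}\xi_k)$.
- Let $s_k=-\lambda\nabla g_{\sigma_k}*b$ and $\tilde s_k(w)=s_k(\lceil\lambda^kw\rceil)$. By (4.1), $s_k$ is the ripple that one step creates in a flat distribution.

For $K\ge k_0$ we have $|W-\lambda^{-K}Z_K|\le\Xi_K:=\sum_{m>K}\lambda^{-m}(|\xi_m|+1)$, and $\Xi_K$ is independent of $Z_K$. Since $\sum_{m>K}\ell_m\lesssim\ell_K$, Jensen's inequality gives

$$\sup_KE\exp(C\,\Xi_K/\ell_K)<\infty\quad\text{for every }C. \tag{4.2}$$

In particular, $\sup_w\nu([w,w+1])<\infty$. Let $\phi_t$ be the centered Gaussian density with variance $t$, let $\psi_t=\sqrt t\,\phi_t'$, and define

$$H_t=\phi_t*\nu,\qquad V_t=\frac{\psi_t*\nu}{H_t}=\sqrt t\,(\log H_t)'.$$

Finally, let $J_k=[\ell_{k+1}^2,\ell_k^2]$, so that $\int_{J_k}dt/t\to2\log\lambda$. Let $L=L(k)=\lceil C\log k\rceil$, with $C$ so large that $\lambda^{-L}\le\varepsilon_k/\sigma_k$.

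### 4.2 The Approximation Result

**Proposition 4.1.** *As $k\to\infty$, uniformly in $t\in J_k$ and on $\mathbb R$, we have $H_t=(1+o(1))f_k$ and*

$$V_t=\sum_{K=k-L+1}^{k+L}\Gamma_K+O\Big(\frac{L^2\varepsilon_k}{\sigma_k}\Big),\qquad \Gamma_K:=N_{k+L}\cdots N_{K+1}(\psi_t*\tilde s_K).$$

*Moreover, $\|\Gamma_K\|_\infty\lesssim\varepsilon_k(\lambda^{-|K-k|}+1/\sigma_k)$, and so $\|V_t\|_\infty\lesssim\varepsilon_k$.*

The proof has three steps. We first bound a single ripple, then follow the chain for one step, and then add up the steps near $k$.

#### 4.2.1 The First Step

**Lemma 4.2.** *For $\sigma\ge1$ and $j=0,1,2$ we have $\|\nabla^jg_\sigma*b\|_\infty\lesssim\sigma^{-j}D(\sigma)$.*

*Proof.* If $\lambda$ is rational, then $b$ is periodic with mean zero. So $b=\nabla^Mb'$ for a periodic $b'$, and Lemma 3.1 applies.

Let $\lambda$ be irrational. Let $B_i$ be convolution with the law of the difference of two independent uniform variables on $\{1,\dots,q_i\}$. Then $B_0$ is the identity, $\|B_ib\|_\infty\le2/q_i$ by Denjoy–Koksma, and $\|(1-B_i)F\|_1\le q_i^2\|\nabla^2F\|_1$. Summing

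$$B_l-B_{l+1}=(1-B_{l+1})B_l-(1-B_l)B_{l+1}$$

over $l<i$, we obtain

$$\|F*(b-B_ib)\|_\infty\lesssim Q_i\|\nabla^2F\|_1. \tag{4.3}$$

Take $F=\nabla^jg_\sigma$ and $q_i\le\sigma<q_{i+1}$, and note that $1/q_i+Q_i/\sigma^2\le D(\sigma)$. ∎

#### 4.2.2 The Second Step

**Lemma 4.3.** *If $k_0$ is large, then for all $k>k_0$ the function $\log f_k$ is Lipschitz with constant $O(\varepsilon_k/\ell_k)$, we have $|\log(f_k/f_{k-1})|\lesssim\varepsilon_k$, and*

$$f_k=N_kf_{k-1}+f_{k-1}\cdot\big(\tilde s_k+O(\varepsilon_k/\sigma_k)\big). \tag{4.4}$$

*Proof.* Write $\sigma,\varepsilon,g$ for $\sigma_k,\varepsilon_k,g_{\sigma_k}$. Let $\gamma$ be the Lipschitz constant of $\log h_{k-1}$, and assume that $\gamma\sigma\le1/2$. Put $F(z)=h_{k-1}(z/\lambda)$.

If $R(x)=z$, then $|x-z/\lambda|\le1$. So (4.1) gives $h_k=g*[F\cdot(1-\lambda\nabla b+O(\gamma))]$ on $\mathbb Z$. We also have

$$|F(z)-F(y)|\lesssim\gamma\sigma F(y)e^{|z-y|/\sigma},\qquad|\nabla F(z)|\lesssim\gamma F(y)e^{|z-y|/\sigma}.$$

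Since $b$ is bounded, summation by parts and Lemma 3.1 give, for $j=0,1$,

$$\Big|\sum_z\nabla^jg(y-z)\,(F(z)-F(y))\,\nabla b(z)\Big|\lesssim\gamma\sigma^{-j}F(y).$$

Therefore

$$\nabla^jh_k(y)=(g*\nabla^jF)(y)+F(y)\big(\nabla^js_k(y)+O(\gamma\sigma^{-j})\big). \tag{4.5}$$

Now $g*F=F\cdot(1+O(\gamma\sigma))$ and $|\nabla F|\le(e^{\gamma/\lambda}-1)F$, while $|\nabla^js_k|\lesssim\varepsilon\sigma^{-j}$ by Lemma 4.2. So the Lipschitz constant of $\log h_k$ is at most

$$\big(\gamma/\lambda+C\varepsilon/\sigma\big)\big(1+O(\gamma\sigma+1/\sigma)\big).$$

Choose $C_1>C/(1-1/\lambda)$, and then $k_0$ large. By induction, this constant is at most $C_1\varepsilon_k/\sigma_k$ for all $k$, and the assumption $\gamma\sigma\le1/2$ persists.

This proves the first claim. The other two follow from (4.5) with $j=0$, since replacing $\lambda^kw$ by $\lceil\lambda^kw\rceil$ changes $h_k$ and $F$ by a factor $1+O(\varepsilon/\sigma)$. ∎

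#### 4.2.3 The Last Step

*Proof of Proposition 4.1.* Write $\varepsilon=\varepsilon_k$ and $\sigma=\sigma_k$, and note that $L^2/\sigma\to0$. By Lemma 4.3, for $|K-k|\le L$,

$$\Big|\log\frac{f_K(v)}{f_k(w)}\Big|\lesssim\varepsilon\Big(L+\frac{|v-w|}{\ell_{K\wedge k}}\Big). \tag{4.6}$$

Let $\psi$ be either $\phi_t$ or $\psi_t$, so that $|\psi(x)|+\ell_k|\psi'(x)|\lesssim\ell_k^{-1}e^{-2|x|/\ell_k}$. Take $K=k+L$, and let $v$ be within $\lambda^{-K}$ of $\lambda^{-K}z$. Then $h_K(z)=f_K(v)(1+O(\varepsilon/\sigma))$, and by (4.2),

$$E\big[\,|\psi(w-W)-\psi(w-v)|\ \big|\ Z_K=z\big]\lesssim\lambda^{-L}\ell_k^{-1}e^{-2|w-v|/\ell_k}.$$

Summing over $z$ and using (4.6), we get

$$\psi*\nu(w)=\psi*f_{k+L}(w)+O(\varepsilon/\sigma)f_k(w).$$

Let $\psi^K=N_{k+L}\cdots N_{K+1}\psi$. Iterating (4.4) gives

$$\psi*f_{k+L}=\psi^{k-L}*f_{k-L}+\sum_{K=k-L+1}^{k+L}\psi^K*\big[f_{K-1}\cdot(\tilde s_K+O(\varepsilon/\sigma))\big].$$

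By (4.2), $\int|\psi^K(x)|e^{|x|/\ell_{K\wedge k}}dx\lesssim1$. So by (4.6), the $K$-th term of the sum equals $f_k\cdot(\psi^K*\tilde s_K+O(L\varepsilon^2+\varepsilon/\sigma))$.

For $\psi=\phi_t$, the term before the sum is $f_k\cdot(1+O(L\varepsilon))$, and hence $H_t=f_k\cdot(1+O(L\varepsilon))$. For $\psi=\psi_t$, which has integral zero, we have $|\psi*f_{k-L}|\lesssim\varepsilon\lambda^{-L}f_{k-L}$, so that term is $O(\varepsilon\lambda^{-L})f_k$. Dividing by $H_t$ gives the expansion of $V_t$.

It remains to bound $\Gamma_K$. By Lemma 4.2,

$$|\tilde s_K(v)-\tilde s_K(w)|\lesssim\varepsilon\big(|v-w|/\ell_K+1/\sigma\big).$$

Since $\int\psi_t=0$, this gives the bound for $K\le k$. By the same lemma, $\tilde s_K$ has a primitive of size $O(\varepsilon\ell_K)$. Integration by parts gives the bound for $K>k$. ∎

**Corollary 4.4.** *The measure $\nu$ gives no mass to sets of Hausdorff dimension less than one.*

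*Proof.* We have $f_k\le\exp(C\sum_{j\le k}\varepsilon_j)=\lambda^{o(k)}$. Hence $\nu([w-\ell_k,w+\ell_k])\lesssim\ell_kH_{\ell_k^2}(w)\le\ell_k^{1-o(1)}$, uniformly in $w$. ∎

## 5 Absolute Continuity

Let $\varrho(w)=1/\cosh w$, so that $|\varrho''|\le\varrho$. For each small $t>0$, the function $H_t$ is bounded away from zero, and it and its derivatives are bounded. The heat equation gives

$$\frac d{dt}\int H_t^2\varrho=-\frac1t\int V_t^2H_t^2\varrho+\frac12\int H_t^2\varrho'', \tag{5.1}$$

$$\frac d{dt}\int\sqrt{H_t}\,\varrho=\frac1{8t}\int V_t^2\sqrt{H_t}\,\varrho+\frac12\int\sqrt{H_t}\,\varrho''. \tag{5.2}$$

**Proposition 5.1.** *If $\lambda$ is rational, or if (2.1) holds, then $\nu$ is absolutely continuous.*

*Proof.* It suffices to find a summable sequence $\{c_k\}$ such that

$$\int V_t^2H_t^2\varrho\le c_k\int H_t^2\varrho\qquad\text{for }t\in J_k. \tag{5.3}$$

Indeed, (5.1) and Grönwall's inequality then show that $\int H_t^2\varrho$ is bounded as $t\to0$, so $\nu$ has a locally square integrable density.

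By Proposition 4.1, (5.3) holds with $c_k=C\varepsilon_k^2$. This is summable if $\lambda$ is rational or $a>1$. Since (2.1) fails for $a\le1/2$, two cases remain.

*The case $1/2<a<1$.* Let $d=1/a-1\in(0,1)$ and $\rho_i=q_{i+1}^d/q_i$. Then

$$\sum_k\varepsilon_k^2\lesssim\int_1^\infty\big(\sigma^dD(\sigma)\big)^2\frac{d\sigma}\sigma,\qquad\sigma^dD(\sigma)=\sum_i\rho_i\min\Big\{\Big(\frac\sigma{q_{i+1}}\Big)^{d},\Big(\frac\sigma{q_{i+1}}\Big)^{d-2}\Big\}.$$

The minima have bounded sum over $i$ and bounded integral against $d\sigma/\sigma$. By Cauchy–Schwarz, $\sum\varepsilon_k^2\lesssim\sum\rho_i^2$, which is the series in (2.1).

*The case $a=1$.* Here we bound $V_t$ in the mean. Let $\sigma=\sigma_k$ and $q_i\le\sigma<q_{i+1}$. By (4.3), for $|K-k|\le L$,

$$s_K=-\lambda g_{\sigma_K}*\nabla B_ib+O(Q_i/\sigma^3).$$

The convolution is an average of translates of $(b(\cdot+q_i)-b)/q_i$. We have $|b(y+q_i)-b(y)|\le|\delta_i|$ unless $y/\lambda$ is within $|\delta_i|$ of $\mathbb Z$, and this happens at most three times among $q_{i+1}$ consecutive integers.

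Let $A$ be any interval of length $\sigma^2\lambda^{L-k}$. It follows that the means of $|\tilde s_K|$ and of $|\Gamma_K|$ over $A$ are at most a constant times

$$\bar\varepsilon_k:=\frac{Q_i}{\sigma^3}+\frac1{q_iq_{i+1}}+\frac1{\sigma^2}.$$

So the mean of $\Gamma_K^2$ over $A$ is $O(\bar\varepsilon_k\sigma^{-1}(\lambda^{-|K-k|}+1/\sigma))$. By Minkowski's inequality, the mean of $V_t^2$ is $O(\bar\varepsilon_k/\sigma+L^4/\sigma^4)$.

By Lemma 4.3, $H_t\asymp f_k\asymp f_{k-L}$, and $f_{k-L}$ and $\varrho$ vary by bounded factors on $A$. Thus (5.3) holds with $c_k=C(\bar\varepsilon_k/\sigma_k+L^4/\sigma_k^4)$. Since $\sigma_k^2\asymp k$,

$$\sum_kc_k\lesssim1+\sum_i\frac{q_{i+1}^2}{q_i}\sum_{\sigma_k\ge q_{i+1}}\sigma_k^{-4}+\sum_i\frac1{q_iq_{i+1}}\sum_{\sigma_k<q_{i+1}}\sigma_k^{-1}\lesssim\sum_i\frac1{q_i}<\infty.\qquad∎$$

## 6 Singularity

In this section $\lambda$ is irrational and the series in (2.1) diverges. We need a lower bound on $V_t$. The difficulty is that ripples created at different steps can have equal or nearly equal frequencies, as they do for the golden ratio, and so might cancel.

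### 6.1 Two Lemmata

**Lemma 6.1.** *There is a set $\mathcal I$ of indices over which the series in (2.1) still diverges, and such that for $i\in\mathcal I$:*

1. *$Q_i\lesssim q_{i+1}^2/q_i$.*
2. *There is a convergent denominator $q'=q'(i)\lesssim q_{i+1}^2$ with $q'/q_i\to\infty$.*

*Proof.* If $q_{i+1}/q_i$ is bounded, take all indices, and let $q'$ be the first denominator above $q_i^2$.

Otherwise let $q'=q_{i+1}$, $d=\min\{1/a-1,1\}$ and $\rho_i=q_{i+1}^d/q_i$. Then $d>0$, $\sum\rho_i^2=\infty$, and $\rho_i^2$ is at most the $i$-th term of (2.1). Also,

$$Q_i=\sum_{l<i}\rho_lq_{l+1}^{2-d}\lesssim q_i^{2-d}\max_{l<i}\rho_l .$$

If $\rho_i$ is unbounded, take the indices at which it reaches a new maximum.

If $\rho_i$ is bounded, then $d<1$. Since $2/d+d>3$, there is $\gamma>0$ with $(1-\gamma)/d\ge(3-d)/2$. Take the indices with $\rho_i\ge q_i^{-\gamma}$. The omitted terms are summable, and the chosen indices satisfy $q_{i+1}\ge q_i^{(3-d)/2}$, which gives both claims. ∎

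The next lemma will exclude cancellation, using the fact that $\sigma_k$ varies with $k$.

**Lemma 6.2.** *For every $C\ge1$ there is $c_1>0$ with the following property. For $r\in\mathbb Z$, let $a_r$ be real with $|a_r|\le C(1+\lambda^{2r})$, and let $z_r\in[1,2]$. Assume that $a_0=1$ and $z_0=2$. Then*

$$F(x)=\sum_ra_r\lambda^re^{-x\lambda^{2r}}\mathbf 1_{x<z_r}\quad\text{satisfies}\quad\int_1^2F^2\ge c_1.$$

*Proof.* The set of parameters is compact in the product topology, and $\int_1^2F^2$ is continuous on it. So it suffices to show that $F$ cannot vanish almost everywhere.

Let $F_n$ be the same series with the extra factor $\lambda^{2nr}$. The distributional derivative of $F_n$ on $(1,2)$ is $-F_{n+1}dx$ plus a purely atomic measure. Hence, if $F=0$ almost everywhere, the same holds for every $F_n$, and all the $F_n$ vanish at some $x_0\in(1,2)$.

The analytic function $z\mapsto\sum_{r:\,z_r>x_0}a_r\lambda^re^{-z\lambda^{2r}}$ on $\operatorname{Re}z>0$ then vanishes identically. But it is the Laplace transform of a signed measure with an atom at 1, a contradiction. ∎

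### 6.2 The Lower Bound

For $i\in\mathcal I$, let

$$x_k=\frac{2\pi^2\sigma_k^2\delta_i^2}{1-\lambda^{-2}},\qquad\mathcal K_i=\{k:1\le x_k\le2\},\qquad\eta_i=\frac1{q_iq_{i+1}}.$$

For large $i$ and $k\in\mathcal K_i$, we have $\sigma_k\asymp q_{i+1}$ and $k\asymp|\mathcal K_i|\asymp q_{i+1}^{2/a}$. By Lemma 6.1, $\varepsilon_k\asymp\eta_i$.

**Proposition 6.3.** *There is $c_0>0$ such that, for every smooth probability density $\chi$ with compact support and all sufficiently large $i\in\mathcal I$,*

$$\sum_{k\in\mathcal K_i}\int_{J_k}\int\chi V_t^2\,dw\,\frac{dt}t\ge c_0|\mathcal K_i|\,\eta_i^2 .$$

*Proof.* Write $e(x)=\exp(2\pi\mathrm ix)$ and $\hat F(\omega)=\int F(x)e(-\omega x)dx$. We test $V_t$ against the frequency $\omega=\delta_i\lambda^k$.

Fix an integer $r_0$. The terms $o(1)$ below refer to $i\to\infty$ and may depend on $\chi$ and $r_0$. They are uniform in $k\in\mathcal K_i$ and $t\in J_k$. For $|r|\le r_0$, let $K=k-r$ and $\theta=\omega\lambda^{-K}=\delta_i\lambda^r$. Note that $\lambda^K$ grows faster than every power of $q_{i+1}$. Define

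$$A_r(k)=-2\pi\mathrm i\,q_i\,\lambda^{-K}\sum_y\chi(\lambda^{-K}y)\,e(-\theta y)\,b(y).$$

*Step 1: the coefficients $A_r(k)$.* Fix an even Schwartz probability density $\Phi$ with $\hat\Phi$ supported in $(-1/2,1/2)$. The convolution of $((x))$ with $q'\Phi(q'x)$ is

$$-\sum_{0<|j|<q'/2}\hat\Phi(j/q')\,\frac{e(jx)}{2\pi\mathrm ij}.$$

The absolute value of its difference from $((x))$ has integral $O(1/q')$ and variation at most 4. By Denjoy–Koksma, using this polynomial in place of the sawtooth changes $A_r(k)$ by $O(q_i/q')=o(1)$. Poisson summation then gives

$$A_r(k)=\sum_{0<|j|<q'/2}\ \sum_{m\in\mathbb Z}\frac{q_i}j\,\hat\Phi(j/q')\,\hat\chi\big(\lambda^K(\theta-j/\lambda+m)\big)+o(1).$$

The terms with $|\theta-j/\lambda+m|\ge\min\{|\theta|,1/(4q')\}$ contribute $o(1)$ in total. The points $j/\lambda$ are $1/(2q')$-separated modulo one, so at most one term remains. Thus

$$A_r(k)=a_r\,\hat\chi(\lambda^{k-r}\Delta_r)+o(1),$$

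where the real numbers $a_r$ and $\Delta_r$ do not depend on $k$, and $a_r=0$ if no term remains. For $r=0$ the remaining term is $j=q_i$, so $\Delta_0=0$ and we may take $a_0=1$.

We claim that $|a_r|\lesssim1+\lambda^{2r}$. This is clear if the remaining term has $|j|\ge q_i$. Otherwise $q_l\le|j|<q_{l+1}$ for some $l<i$, and $1/(2q_{l+1})\le2|\theta|\le2\lambda^r/q_{i+1}$. By Lemma 6.1, $q_{l+1}^2/q_l\le Q_i\lesssim q_{i+1}^2/q_i$, and therefore

$$|a_r|\le q_i/q_l\lesssim q_{i+1}^2/q_{l+1}^2\lesssim\lambda^{2r}.$$

The factor $\hat\chi(\lambda^{k-r}\Delta_r)$ is $1+o(1)$ if its argument is at most $1/q_i$ in absolute value, and it is $o(1)$ if the argument is at least $q_i$ in absolute value. Hence there are $z_r\in[1,2]$, with $z_0=2$, such that

$$A_r(k)=a_r\mathbf 1_{x_k<z_r}+o(1) \tag{6.1}$$

for all but $o(|\mathcal K_i|)$ values of $k$.

*Step 2: the Fourier coefficient of $V_t$.* The function $\Gamma_K$ is obtained from $b$ by convolutions whose ranges, in the variable $w$, are of order $\ell_k=o(\eta_i)$. Moving $\chi$ past them therefore costs $o(\eta_i)$. Replacing the integral of the step function $\tilde s_K$ by a sum costs $O(\eta_i(|\theta|+\lambda^{-K}))=o(\eta_i)$.

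Each convolution then acts by its multiplier. The multiplier of $\nabla$ is $1-e(-\theta)=2\pi\mathrm i\theta(1+o(1))$. That of $\xi_K,\dots,\xi_{k+L}$ together is

$$\prod_{m=K}^{k+L}\exp\big(-\sigma_m^2(1-\cos2\pi\omega\lambda^{-m})\big)=e^{-x_k\lambda^{2r}}+o(1).$$

We obtain

$$\int\chi(w)e(-\omega w)\Gamma_K(w)\,dw=\hat\psi_t(\omega)\,\frac{\lambda\delta_i}{q_i}\,\lambda^re^{-x_k\lambda^{2r}}A_r(k)+o(\eta_i).$$

Here $|\hat\psi_t(\omega)|\asymp1$, because $\sqrt t\,|\omega|\asymp\sigma_k|\delta_i|\asymp1$.

Let $F$ be as in Lemma 6.2, with $a_r=0$ for $|r|>r_0$. Proposition 4.1 bounds the terms with $|K-k|>r_0$. So, for the values of $k$ that satisfy (6.1),

$$\Big(\int\chi V_t^2\Big)^{1/2}\ge\Big|\int\chi(w)e(-\omega w)V_t(w)\,dw\Big|\ge\eta_i\big(c_2|F(x_k)|-C_2\lambda^{-r_0}-o(1)\big),$$

where $c_2,C_2>0$ do not depend on $\chi$ or $r_0$.

The points $x_k$ have spacing of order $1/|\mathcal K_i|$, and $F$ is uniformly bounded and has uniformly bounded variation. By Lemma 6.2, the average of $F(x_k)^2$ over these $k$ is at least a positive constant that does not depend on $\chi$ or $r_0$. Taking $r_0$ large completes the proof. ∎

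**Proposition 6.4.** *If $\lambda$ is irrational and (2.1) fails, then $\nu$ is singular.*

*Proof.* Since $\int H_t\varrho$ is bounded for $t\le1$, so is $\int\sqrt{H_t}\,\varrho$. By (5.2), for some $t_1>0$,

$$\int_0^{t_1}\int V_t^2\sqrt{H_t}\,\varrho\,dw\,\frac{dt}t<\infty .$$

As $t\to0$, $H_t$ converges almost everywhere to the density of the absolutely continuous part of $\nu$. Suppose that this part is not zero. Then there is a bounded set $E$ of positive Lebesgue measure such that $H_t(w)$ is bounded away from zero for $w\in E$ and $t\le t_1$. Hence

$$\int_0^{t_1}\int_EV_t^2\,dw\,\frac{dt}t<\infty. \tag{6.2}$$

By the Lebesgue density theorem, we can choose $\chi$ with $\int_{\mathbb R\setminus E}\chi$ as small as we wish. Since $|V_t|\lesssim\eta_i$, we choose it so that $\mathbb R\setminus E$ contributes at most $\frac12c_0|\mathcal K_i|\eta_i^2$ to the sum in Proposition 6.3. Then, for all large $i\in\mathcal I$,

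$$\|\chi\|_\infty\sum_{k\in\mathcal K_i}\int_{J_k}\int_EV_t^2\,dw\,\frac{dt}t\ge\frac{c_0}2|\mathcal K_i|\,\eta_i^2\asymp\frac{q_{i+1}^{2/a-2}}{q_i^2}.$$

Each $k$ lies in boundedly many of the sets $\mathcal K_i$. Summing over $i\in\mathcal I$ contradicts (6.2). ∎

## 7 The Critical Mutation Rate

*Proof of Theorem 1.* Corollary 4.4 and Propositions 5.1 and 6.4 apply to $\nu_{k_0}$ for every large $k_0$. Each of the three properties is preserved by countable sums, by the map $w\mapsto\log(w/\kappa)\bmod3\log\lambda$, and by passing to an absolutely continuous measure. Proposition 3.4 completes the proof. ∎

The irrationality exponent of an irrational $\lambda$ is $\mu=1+\limsup_i\log q_{i+1}/\log q_i\in[2,\infty]$. For rational $\lambda$ it is $\mu=1$.

**Corollary 7.1.** *Under Assumption M:*

1. *The phase has a density if $a>1-1/\mu$, and it is singular continuous if $a<1-1/\mu$.*
2. *If $a\le1/2$, the phase has a density if and only if $\alpha/\beta$ is rational.*
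3. *If $1/2<a<1$, the phase has a density for every algebraic ratio and for almost every ratio. The ratios for which it is singular form a residual set of Hausdorff dimension $2(1-a)$.*
4. *If $a\ge1$, the phase has a density for every ratio.*

*Proof.* The series in (2.1) always converges for $a\ge1$, and its terms are at least one for $a\le1/2$. This gives claims 4 and 2. For $a<1$, the series converges if $(1/a-1)(\mu-1)<1$ and diverges if $(1/a-1)(\mu-1)>1$, which gives claim 1.

For claim 3, recall that $\mu=2$ for almost every number and, by Roth's theorem, for every algebraic irrational. The numbers with $\mu=\infty$ form a residual set. By the Jarník–Besicovitch theorem, for $m>2$ the sets $\{\mu>m\}$ and $\{\mu\ge m\}$ both have dimension $2/m$ (see Bugeaud (2004)). Take $m=1/(1-a)$. ∎

**Remark 7.1.** The estimates of Section 4 use $\sigma_k\to\infty$. They do not decide the case $p_n=c/n$, in which the expected number of mutants per cycle stays bounded.
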